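# The Price of Learning in Product Ranking: Logarithmic Regret and a Cube-Root Transition at Half the Clairvoyant Revenue

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a retailer who learns personalized product rankings for $T$ customers with random attention spans. Chen, Li and Yang show that $1/e$ of the optimal revenue can be earned with regret $\tilde O(Md_pd_c\sqrt T)$, where $M$ is the number of slots and $d_p,d_c$ are the dimensions of product and customer features. They also show that no ranking can guarantee more than half the revenue of a clairvoyant who sees each span. We determine how far their regret bound can be improved. The minimax value of their regret is of order $\Lambda=d_p^2d_c\ln(DMT)$, where $D$ bounds the norm of the unknown parameter. We then let the target be any fraction $1/c$ of the clairvoyant revenue, with long lists allowed. The minimax regret is of order $\Lambda$ below one half, $T$ above one half, and $\Lambda^{2/3}T^{1/3}$ at exactly one half. Our upper and lower bounds agree up to absolute constants when $d_c\ge d_p$, and up to one logarithm otherwise.

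## 1. Introduction

A retailer who ranks products faces two kinds of uncertainty. He does not know how far down the list the next customer will read, and at first he does not know which products she is likely to buy. Observing past customers can remove the second kind, but not the first.

Chen, Li and Yang (2020), henceforth CLY, analyze both in a cascade model with random attention spans. When the span has an increasing failure rate (IFR), their Best-x algorithm earns $1/e$ of the revenue of a clairvoyant who knows each realized span. An example shows that no algorithm guarantees more than $1/2$. When the parameters are unknown, their RankUCB algorithm has regret $\tilde O(Md_pd_c\sqrt T)$. This regret is the optimal revenue minus $e$ times the retailer's revenue. They give no lower bound for it.

The two results are linked, because the cost of learning depends on the fraction of the benchmark that the retailer tries to secure. This paper computes that dependence.

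- **The minimax value of CLY's regret.** The dependence on both $T$ and $M$ can be made logarithmic, even against the clairvoyant. We prove a matching lower bound. In the hard instance, customer features reveal the leading digits of the unknown parameter, and purchases depend on the next digit.

- **A transition at one half.** Securing exactly half the clairvoyant revenue costs order $T^{1/3}$, up to a logarithm. The exponent arises because the factor $1/2$ is tight only when revenues are small relative to prices, and small revenues have low variance. We obtain the rate uniformly across the transition.

- **An algorithm attaining the bounds.** It optimizes the ranking for one fixed span, an estimated quantile of the span distribution. Its analysis uses a strict form of CLY's diminishing-returns theorem.

## 2. Literature Review

Our results connect work on random horizons with work on cascading bandits.

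### 2.1 Ranking and Stopping with Random Horizons

Kempe and Mahdian (2008) study cascade models with position-dependent multipliers. Brubach et al. (2019) give a $1/2$-approximation to the optimal ranking for arbitrary spans. They also show that no constant fraction of the clairvoyant revenue is attainable for arbitrary spans.

For i.i.d. optimal stopping with an IFR horizon, Alijani et al. (2020) obtain the tight factor $1/2$. Giambartolomei et al. (2024) extend it to larger classes of horizons. Our quantile rule resembles the median threshold of Samuel-Cahn (1984). The quadratic slack that drives our transition has a classical analogue: for independent $[0,1]$-valued rewards, the prophet earns at most $2V-V^2$ when the gambler earns $V$ (Hill 1983). These papers assume known distributions.

### 2.2 Online Learning

Cascading bandits go back to Kveton et al. (2015). Vial et al. (2022) show that their hard instances have small click probabilities. For contextual versions, Liu et al. (2023) and Choi et al. (2023) obtain regret $\tilde O(d\sqrt T)$ independent of the list length, and Choi et al. (2025) refine the role of that length. These bounds grow as $\sqrt T$ and do not involve a clairvoyant benchmark. Work on repeated prophet inequalities, such as Wang (2026), compares with the optimal online policy.

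It is a familiar idea that regret bounds which scale with the optimal value become logarithmic once multiplicative slack is allowed. See Foster and Krishnamurthy (2021) for such first-order bounds. Our algorithm uses the Hellinger-based framework of Foster et al. (2021), tempered posteriors as in Zhang (2006), and the gap-reweighted design of Zhu et al. (2022). Our hard catalog is a standard multi-task construction (e.g., Audibert et al. 2014). The digit-by-digit schedule is in the spirit of the binary-search adversary for thresholds (Littlestone 1988). To our knowledge, the two minimax rates below are new.

## 3. The Model

We use the model of CLY with the largest price scaled to at most one. There are $n\ge M$ products with prices $1\ge r_1\ge\dots\ge r_n>0$ and features $s_j\in\mathbb R^{d_p}$. Customer $t\in[T]$ has a feature $y_t\in\mathbb R^{d_c}$. If she views product $j$, she buys it independently with probability

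$$\lambda_{t,j}=s_j^\top\Theta^*y_t\in(0,1),\qquad \|s_j\|\,\|y_t\|\le1,\qquad \|\Theta^*\|_F\le D .$$

She reads the ranking from the top and leaves when she buys or exhausts her span. Spans are i.i.d. copies of $X\in[M]$. We write $G_k=\Pr(X\ge k)$ and assume that the failure rate $h_k=1-G_{k+1}/G_k$ is nondecreasing, with $h_k=1$ if $G_k=0$.

Dropping the index $t$, define for a ranking $\sigma$ of at most $M$ distinct products

$$p_k(\sigma)=r_{\sigma(k)}\lambda_{\sigma(k)}\prod_{i<k}(1-\lambda_{\sigma(i)}),\qquad R(\sigma,x)=\sum_{k\le x}p_k(\sigma),\qquad R_x=\max_\sigma R(\sigma,x),$$

where $p_k=0$ for an empty slot. The two benchmarks are

$$\mathrm{OPT}=\max_\sigma \mathbb E R(\sigma,X)\ \le\ \mathrm{CL}=\mathbb E R_X .$$

**Information.** The retailer knows the catalog, $M$, $D$ and $T$, but not $\Theta^*$ or $G$. The sequence $(y_t)$ is arbitrary, fixed in advance, and revealed one customer at a time. After displaying $\sigma_t$, he observes which products were viewed and which, if any, was bought. He may randomize. Let $\mathrm{Rev}_t=\sum_kG_kp_k(\sigma_t)$.

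**Performance metric.** For $c\in[1,e]$, let

$$\mathrm{Reg}^{\rm cl}_c=\inf_{\text{policies}}\ \sup_{\text{instances}}\ \mathbb E\sum_{t=1}^T(\mathrm{CL}_t-c\,\mathrm{Rev}_t).$$

Define $\mathrm{Reg}^{\rm opt}_c$ in the same way with $\mathrm{OPT}_t$ in place of $\mathrm{CL}_t$. The supremum includes the catalog. Theorem 3 of CLY gives $\mathrm{Reg}^{\rm opt}_e=\tilde O(Md_pd_c\sqrt T)$ for fixed $D$.

### 3.1 Minimax Regret

Put

$$\Lambda=d_p^2d_c\ln(DMT),\qquad \Lambda_-=\max\big\{d_p^2d_c,\ \min(d_p,d_c)^2d_c\ln(DMT)\big\}.$$

Then $\Lambda/\ln(DMT)\le\Lambda_-\le\Lambda$, and $\Lambda_-=\Lambda$ when $d_c\ge d_p$. Throughout, we assume $d_p\ge4$, $d_c\ge5$, $D\ge2$ and $T\ge\Lambda^2$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants, and $z_+=\max(z,0)$.

**Theorem 1.** *For every $M\ge1$,*

$$\Lambda_-\ \lesssim\ \mathrm{Reg}^{\rm opt}_e\ \le\ \mathrm{Reg}^{\rm cl}_e\ \lesssim\ \Lambda .$$

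The next theorem varies the target fraction. Let

$$\Psi_c(z)=(2-c)_+^2\,T+\min\Big\{z^{2/3}T^{1/3},\ \frac{z}{(c-2)_+}\Big\},\qquad z/0=\infty .$$

**Theorem 2.** *For every $c\in[1,e]$ and $M\ge1$, we have $\mathrm{Reg}^{\rm cl}_c\lesssim\Psi_c(\Lambda)$. There is an absolute constant $C_0$ such that $\mathrm{Reg}^{\rm cl}_c\gtrsim\Psi_c(\Lambda_-)$ whenever $M\ge C_0T^{1/3}\ln T$.*

For fixed $c$, $d_c\ge d_p$ and such $M$, there are three regimes.

| Target fraction $1/c$ | Minimax regret |
|---|---|
| below $1/2$ | $\Theta(\Lambda)$ |
| exactly $1/2$ | $\Theta(\Lambda^{2/3}T^{1/3})$ |
| above $1/2$ | $\Theta(T)$ |

The cube-root rate holds throughout the window $|c-2|\lesssim(\Lambda/T)^{1/3}$. Long lists enter because CLY's example approaches $1/2$ only as $M$ grows.

## 4. Lower Bounds

### 4.1 Hiding the Best Products

Both lower bounds use one construction. Its catalog has a single *safe* product and many *candidates*.

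**Lemma 1.** *There is an absolute constant $\kappa\in(0,10^{-3}]$ with the following property. Let the span distribution have mean $\mu$. Let $\lambda_0\in(0,1)$, $\beta\in(0,1/4]$ and $\alpha\in[0,(MT)^{-1/3}]$ satisfy*

$$T\mu\alpha^2/\beta\le\kappa\Lambda_- .$$

*Then there are product features and a random choice of $(\Theta^*,y_1,\dots,y_T)$, obeying the norm bounds, such that:*

1. *The safe product has purchase probability $\lambda_0$. Candidate $j$ has purchase probability $\beta+\alpha u_{t,j}$, where $u_{t,j}\in[0,2]$.*
2. *For every $t$, at least $M$ candidates have $u_{t,j}\ge1$.*
3. *For all prices, all policies and all $t,k$, we have $\mathbb E\,u_{t,\sigma_t(k)}\le0.35$. Here $u=0$ for the safe product and for an empty slot.*

A candidate is a word over a three-letter alphabet, and its appeal is its agreement with a hidden word. Each column of $\Theta^*$ stores about $\ln(DMT)$ hidden words as successive digits. A customer's feature cancels the digits already used and magnifies the next one. The retailer therefore faces a fresh problem for every column and every digit.

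Theorem 1's lower bound follows by taking equal prices and $X\equiv M$. The constant $0.35$ in part 3 is useful because it is less than $1/e$.

### 4.2 The Critical Instance

For Theorem 2, we combine Lemma 1 with the safe-versus-risky structure of CLY's $1/2$ example. Spans are geometric. The safe product has a small price $\delta$ and sells almost surely. Candidates have price one, sell rarely, and yield about $\delta$ over a typical visit.

The clairvoyant displays candidates first and the safe product in the last slot that will be read. He earns $2\delta-O(\delta^2)$, whereas a single ranking earns about $\delta$. At $c=2$, the retailer thus has a slack of order $\delta^2$ per customer.

Lemma 1 hides a revenue advantage of order $\sqrt{\delta\Lambda_-/T}$. This exceeds the slack as long as $\delta$ is a small multiple of $(\Lambda_-/T)^{1/3}$. The total loss is then of order $T\delta^2$, that is, $\Lambda_-^{2/3}T^{1/3}$.

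## 5. The QuantileRank Algorithm

### 5.1 Reduction to a Fixed Attention Span

We use two results of CLY. For a fixed span, an optimal ranking lists its products by decreasing price (their Lemma 1). Optimal sets for spans $1,\dots,M$ can be chosen nested (their Proposition 2). They deduce that $w_x=R_x-R_{x-1}$ is nonincreasing, where $R_0=0$. We need a strict version.

**Lemma 2.** *For $1\le x<M$, we have $w_{x+1}\le w_x(1-w_x)$.*

This curvature supplies the second-order term in the next lemma.

**Lemma 3.** *Let $q\in[1/3,2/3]$, and let $m\in[M]$ satisfy $G_{m+1}\le q$. There is a number $U\ge qR_m$ such that*

$$q\,\mathrm{CL}\le U+14(2q-1)_+^2,$$

*and every ranking $\sigma$ of at most $m$ products satisfies*

$$\sum_{k\le m}\max(G_k,q)\,p_k(\sigma)\ \ge\ U-\big(R_m-R(\sigma,m)\big).$$

If also $G_m\ge q$, the sum is the true revenue of $\sigma$. In particular, the optimal ranking for the median span earns half of $\mathrm{CL}$. For learning, the useful fact is that raising the target to $1/2+\eta$ costs only $O(\eta^2)$. This extra fraction pays for exploration.

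### 5.2 The Algorithm

The inputs are $q\in[1/3,2/3]$ and $\eta\in(0,1/30]$. Each round has three steps.

**Step 1: Estimating the quantile.** A customer *rejects position $k$* if she views it and does not buy. Let $n_{t,k}$ count the rejections of position $k$ before round $t$. It is nonincreasing in $k$. Let $Y_{k,b}=1$ if the $b$th customer to reject position $k$ left at that point, and $Y_{k,b}=0$ otherwise. Set $B=\ln(2T)$ and

$$\hat G_{t,k+1}=\frac{\#\{b\le n_{t,k}:\ Y_{1,b}=\dots=Y_{k,b}=0\}}{n_{t,k}} .$$

Let $m=m_t$ be the first $k<M$ with $n_{t,k}\ge1$ and $\hat G_{t,k+1}+\sqrt{B/n_{t,k}}\le q$. If there is none, let $m_t=M$.

**Step 2: Estimating purchase probabilities.** Put $\iota=1/(MT)$ and

$$\lambda_{t,j}(\Theta)=\frac{s_j^\top\Theta y_t+\iota}{1+2\iota}.$$

Let $K_t$ be the set of $\Theta$ with $\|\Theta\|_F\le D+\iota$ and $\lambda_{\tau,j}(\Theta)\in[0,1]$ for all $\tau\le t$ and all $j$. Let $\mathcal L_\tau(\Theta)$ be the product of the Bernoulli likelihoods of customer $\tau$'s decisions on the products she viewed, computed with $\lambda_{\tau,j}(\Theta)$.

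Let $\mathsf P_t$ have density proportional to $\prod_{\tau<t}\mathcal L_\tau^{1/4}$ on $K_t$. Let $\hat\Theta_t$ be its mean, and put $\hat\lambda_j=\lambda_{t,j}(\hat\Theta_t)\in(0,1)$.

**Step 3: Choosing the ranking.** Let $\mathcal S$ consist of all lists of at most $m$ products in increasing order of index. Write $\hat R(\sigma)$ for $R(\sigma,m)$ computed with $\hat\lambda$. Let $\hat\sigma$ maximize $\hat R$ over $\mathcal S$, and set

$$V=\hat R(\hat\sigma),\qquad \Delta(\sigma)=V-\hat R(\sigma),\qquad \psi(\sigma)=\frac{\eta V}{\eta V+\Delta(\sigma)},\qquad \hat P_k(\sigma)=\prod_{i<k}(1-\hat\lambda_{\sigma(i)}).$$

For every $\sigma\in\mathcal S$ and every choice of signs, form the vector

$$\phi=\sqrt{\psi(\sigma)}\sum_k\pm\hat P_k(\sigma)\,r_{\sigma(k)}\,(s_{\sigma(k)},1)\in\mathbb R^{d_p+1}.$$

By the theorem of Kiefer and Wolfowitz (1960), this finite set carries a distribution $\nu$ such that

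$$(\phi^\top z)^2\le(d_p+1)\,\mathbb E_{\phi'\sim\nu}(\phi'^\top z)^2\quad\text{for all }\phi\text{ in the set and all }z. \tag{1}$$

Draw a vector from $\nu$ and take its ranking $\sigma$. Keep $\sigma$ with probability $\psi(\sigma)$, and otherwise replace it by $\hat\sigma$. Call the resulting distribution $\pi$. Append arbitrary unused products to fill all $M$ slots, and display the list.

### 5.3 Regret Analysis

Let $\mathbb E_t$ denote expectation given the past and $y_t$.

**Proposition 1.** *QuantileRank satisfies*

$$\mathbb E\sum_{t=1}^T\Big((q-10\eta)\,\mathrm{CL}_t-\mathbb E_t\mathrm{Rev}_t\Big)_+\ \lesssim\ (2q-1)_+^2\,T+\frac{\Lambda}{\eta}.$$

Both upper bounds follow by setting $q=1/c+10\eta$. Because of the positive part, the guarantee does not use a surplus in some rounds to offset losses in others.

**Remark 1 (Computation).** Our theorems concern information, not running time. Step 2 needs the mean of a log-concave density, and Step 3 needs a design over exponentially many rankings. We do not claim a polynomial-time implementation.

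**Remark 2 (The hard instances).** They use a catalog exponential in the feature dimension, and customer features that depend on $\Theta^*$. Both are allowed in CLY's regret theorem. They also contain identical products, which CLY exclude to avoid ties. An arbitrarily small perturbation of the prices removes the ties and changes all revenues by an arbitrarily small amount.

## 6. Conclusion

The scaled regret of CLY can be reduced from $\sqrt T$ to $\ln T$ and no further. Against the clairvoyant, the cost of learning stays logarithmic for every fixed target below one half, and becomes $T^{1/3}$ at one half. Two questions remain. One is the exact coefficient of the logarithm when $d_c\ll d_p$. The other is whether a polynomial-time policy attains the same bounds.

## Appendix A. Proofs in Section 4

The standing assumptions imply $\ln(DMT)\ge8$, and hence $128d_c\le\Lambda\le\sqrt T$.

*Proof of Lemma 1.* If the first term attains the maximum in $\Lambda_-$, put

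$$\ell=\lfloor(d_p-1)/3\rfloor,\qquad J=d_c-1,\qquad L=1.$$

Otherwise put

$$\ell=\max\{1,\lfloor\min(d_p,d_c)/6\rfloor\},\qquad J=d_c-3\ell-1,\qquad L=1+\Big\lfloor\frac{\ln(DMT)}{12\ln200}\Big\rfloor .$$

In both cases $3\ell+1\le d_p$, $J\ge d_c/5$, $LJ\le T$ and $\ell^2JL\gtrsim\Lambda_-$. Unused coordinates are set to zero below.

**Products.** Take orthonormal vectors $e_0$ and $e_{i,b}$ for $i\in[\ell]$, $b\in\{1,2,3\}$. The safe product has feature $e_0$. For each word $a\in\{1,2,3\}^\ell$, there are $M$ candidates with feature

$$s_a=\ell^{-1/2}\sum_ie_{i,a_i}.$$

Thus $s_a^\top s_{a'}$ is the fraction of letters on which $a$ and $a'$ agree. Put $\mathbf 1=\ell^{-1/2}\sum_{i,b}e_{i,b}$, so that $s_a^\top\mathbf 1=1$ and $\|\mathbf 1\|^2=3$.

**Parameter.** Draw independent uniform words $\omega^{k,j}$ for $0\le k<L$ and $j\in[J]$. Let $\xi=1/200$, $\rho=D/(3\sqrt{d_c})$, and

$$v_{k,j}=\sum_{k'<k}\xi^{k'}s_{\omega^{k',j}},\qquad\text{so that }\|v_{k,j}\|\le1.01 .$$

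Define

$$\Theta^*=\big[\ \rho v_{L,1},\dots,\rho v_{L,J}\ \big|\ -\rho I_{3\ell}\ \big|\ \sqrt2(\beta\mathbf 1+\lambda_0e_0)\ \big],$$

where $I_{3\ell}$ has the columns $e_{i,b}$. Then $\|\Theta^*\|_F^2\le0.12D^2+2.4\le D^2$.

**Customers.** Customers arrive in blocks $(k,j)$, in lexicographic order, until $T$ have arrived. Each block has $N=\lceil T/(LJ)\rceil\le2T/(LJ)$ customers. In block $(k,j)$ the feature is

$$y=\big(\tau_k\mathbf e_j,\ \tau_kv_{k,j},\ 1/\sqrt2\big),\qquad\tau_k=\alpha\xi^{-k}/\rho,$$

where $\mathbf e_j$ is the $j$th unit vector of $\mathbb R^J$. In the first parameter choice we have $v_{0,j}=0$, and we delete the middle blocks of $\Theta^*$ and $y$.

Since $\xi^{-k}\le(DMT)^{1/12}$, $\alpha\le(MT)^{-1/3}$ and $\sqrt{d_c}\le T^{1/4}/11$, we get $\tau_k\le3/11$. Hence $\|y\|\le1$.

Multiplying out, the safe product has purchase probability $\lambda_0$. A candidate with word $a$ has probability $\beta+\alpha u$, where

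$$u=\sum_{k'\ge k}\xi^{k'-k}s_a^\top s_{\omega^{k',j}},\qquad 0\le u-s_a^\top s_{\omega^{k,j}}\le\frac{\xi}{1-\xi}. \tag{2}$$

This proves parts 1 and 2. All candidate probabilities lie in $[\beta,1/2]$.

**Information.** Fix a customer $t$ in block $(k,j)$ and an index $i\in[\ell]$. Condition on all hidden letters except $\omega_i^{k,j}$. Let $\mathbb P_b$ be the law of the interaction up to the display of $\sigma_t$ when this letter equals $b$.

The features $y_1,\dots,y_t$ do not depend on $b$. Among these customers, $b$ affects only blocks $(k',j)$ with $k'\le k$. There it changes each purchase probability by at most $\alpha\xi^{k-k'}/\ell$. Each customer views at most $\mu$ products in expectation.

The Bernoulli divergence satisfies $\mathrm{kl}(x,x')\le(x-x')^2/(x'(1-x'))$. By the chain rule,

$$\mathrm{KL}(\mathbb P_b\|\mathbb P_1)\le\frac{2N\mu\alpha^2}{\beta\ell^2(1-\xi^2)}\le\frac{5\kappa\Lambda_-}{\ell^2JL}\le2\cdot10^{-4}$$

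for a small enough absolute constant $\kappa$. By Pinsker's inequality, the total variation distance is at most $0.01$.

Fix a slot, and let $F_b$ be the event that it holds a candidate whose $i$th letter is $b$. These events are disjoint, so

$$\tfrac13\sum_b\mathbb P_b(F_b)\le\tfrac13\sum_b\mathbb P_1(F_b)+0.01\le\tfrac13+0.01 .$$

Average over $i$ and the other letters, and use (2). The expected value of $u$ in the slot is at most $1/3+0.01+1/199<0.35$. ∎

In the next two proofs we bound the regret averaged over the random instance. Some realization then has at least that regret.

*Proof of the lower bound in Theorem 1.* Let $X\equiv M$, and set all prices to one. Apply Lemma 1 with

$$\alpha=\frac{\kappa\Lambda_-}{100MT},\qquad\beta=\lambda_0=\frac\alpha{100}.$$

Its conditions hold because $\mu=M$ and $\alpha\le1/(M\sqrt T)$. Since $M\alpha\le0.01$, part 2 gives

$$\mathrm{OPT}_t\ge1-(1-\alpha)^M\ge0.99M\alpha .$$

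The revenue is at most the sum of the displayed purchase probabilities. Part 3 therefore gives $\mathbb E\,\mathrm{Rev}_t\le0.36M\alpha$. As $0.99-0.36e>0.01$, the regret is at least $0.01TM\alpha=10^{-4}\kappa\Lambda_-$. ∎

*Proof of the lower bound in Theorem 2.* For $c>2.01$, the claim follows from $\mathrm{Reg}^{\rm cl}_c\ge\mathrm{Reg}^{\rm opt}_e$ and Theorem 1. Assume $c\le2.01$, and put

$$\varepsilon_0=(1000\kappa\Lambda_-/T)^{1/3}\le T^{-1/6},\qquad\gamma=\frac{2\ln M}{M},\qquad G_k=(1-\gamma)^{k-1}\quad(k\le M).$$

This distribution is IFR and has $\mu\le1/\gamma$. For large $C_0$,

$$\gamma\le\varepsilon_0/1000,\qquad\gamma\le M^{-1/3},\qquad(1-\gamma)^{M-1}\le1/M\le\gamma .$$

Take any $\delta\in(0,1/14]$ and $\varepsilon\in[0,1]$ with

$$\varepsilon\delta\le T^{-1/3},\qquad T\delta\varepsilon^2\le\kappa\Lambda_- . \tag{3}$$

Lemma 1 then applies with $\beta=\delta\gamma$, $\alpha=\varepsilon\delta\gamma$ and $\lambda_0=1-\delta$. Give the candidates price $1$ and the safe product price $\delta$.

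**The retailer.** Fix a ranking, and index $r_k,\lambda_k,u_k$ by position. Let $W_k\le G_k$ be the probability that position $k$ is viewed. A customer who views it stops there with probability at least $\lambda_k+(1-\lambda_k)\gamma$. She stops at most once, so

$$\mathrm{Rev}_t-\delta\le\sum_kW_k\big[\lambda_kr_k-\delta\big(\lambda_k+(1-\lambda_k)\gamma\big)\big].$$

The bracket is nonpositive for the safe product. For a candidate it is at most $\lambda_k-\delta\gamma=\alpha u_k$. By part 3 of Lemma 1,

$$\mathbb E\,\mathrm{Rev}_t\le\delta+0.35\alpha\mu\le\delta(1+0.35\varepsilon).$$

**The clairvoyant.** For span $x$, display $x-1$ candidates with $u\ge1$ and then the safe product. Put $\lambda'=\delta\gamma(1+\varepsilon)$. A candidate is sold with probability at least

$$Z=\sum_{k=1}^{M-1}\lambda'(1-\lambda')^{k-1}(1-\gamma)^k\ \ge\ \frac{(1-\gamma)^2\lambda'}{\gamma+\lambda'}\ \ge\ \delta(1+\varepsilon-4\gamma-4\delta).$$

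Also $Z\le\lambda'/\gamma\le2\delta$. Hence

$$\mathrm{CL}_t\ge Z+(1-Z)\delta(1-\delta)\ge\delta(2+\varepsilon-4\gamma-7\delta).$$

Combining the two bounds,

$$\mathrm{Reg}^{\rm cl}_c\ge T\delta\,(2-c+0.04\varepsilon-4\gamma-7\delta). \tag{4}$$

**Choice of parameters.** First take

$$\varepsilon=\max\{\varepsilon_0,100(c-2)\},\qquad\delta=\frac{\varepsilon_0^3}{1000\varepsilon^2}=\frac{\kappa\Lambda_-}{T\varepsilon^2}.$$

Then (3) holds and $\delta\le\varepsilon/1000$. The last factor in (4) is at least $0.01\varepsilon$, so

$$\mathrm{Reg}^{\rm cl}_c\ge\frac{\kappa\Lambda_-}{100\varepsilon}\gtrsim\min\Big\{\Lambda_-^{2/3}T^{1/3},\frac{\Lambda_-}{(c-2)_+}\Big\}.$$

If $2-c<\varepsilon_0$, this also dominates $(2-c)_+^2T$ up to a constant. If $2-c\ge\varepsilon_0$, apply (4) again with $\varepsilon=0$ and $\delta=(2-c)/14$. This gives $\mathrm{Reg}^{\rm cl}_c\ge(2-c)^2T/30$. ∎

## Appendix B. Proofs in Section 5

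*Proof of Lemma 2.* By continuity, we may assume that no two products are identical. For a set $S$, let

$$P_S(v)=\prod_{j\in S:\,r_j>v}(1-\lambda_j).$$

Listing $S$ by decreasing price earns $\int_0^1(1-P_S(v))\,dv$ from a customer with span at least $|S|$.

By nestedness, there are sets $S$, $S\cup\{i\}$ and $S\cup\{i,j\}$ that are optimal for spans $x-1$, $x$ and $x+1$. Put $\rho_l=\int_0^{r_l}P_S(v)\,dv\le1$. Optimality of $S\cup\{i\}$ gives $w_x=\lambda_i\rho_i\ge\lambda_j\rho_j$. Therefore

$$w_{x+1}=\lambda_j\rho_j-\lambda_i\lambda_j\min(\rho_i,\rho_j)\le\lambda_j\rho_j(1-\lambda_i\rho_i)\le w_x(1-w_x).\qquad∎$$

*Proof of Lemma 3.* Put

$$w=w_m,\qquad a=R_m-mw,\qquad u=w\sum_{k\le m}\max(G_k,q),\qquad U=qa+u.$$

By concavity, $a\ge0$ and $R_x\le a+wx$ for all $x$. Also $U\ge qR_m$.

Let $g=R_m-R(\sigma,m)$. For $x<m$, positions $x+1,\dots,m$ contribute at most $R_{m-x}\le a+w(m-x)$. Hence $R(\sigma,x)\ge wx-g$. For $x=m$, we have $R(\sigma,m)=a+wm-g$. Now average over a span in $[m]$ with tail probabilities $\max(G_k,q)$. This span equals $m$ with probability at least $q$, so we obtain the second inequality of the lemma.

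Lemma 2 gives $w_{x+1}\le w_x/(1+w_x)$. Thus $w_{m+j}\le w/(1+jw)$, and $R_{m+j}-R_m\le\ln(1+jw)$.

IFR gives $G_{m+k}\le G_{m+1}G_k$. Summing over $k\ge1$ yields $\mathbb E(X-m)_+\le q\,\mathbb EX$, that is,

$$\mathbb E(X-m)_+\le\frac q{1-q}\,\mathbb E\min(X,m).$$

We also have $w\,\mathbb E\min(X,m)\le u$. With $v=qu/(1-q)$, Jensen's inequality gives $\mathrm{CL}\le a+u+\ln(1+v)$. Consequently,

$$q\,\mathrm{CL}-U\le q\big(\ln(1+v)-\theta v\big),\qquad\theta=(1-q)^2/q^2 .$$

If $q\le1/2$, then $\theta\ge1$ and the right side is nonpositive. Otherwise, maximizing over $v$ bounds it by

$$q(\theta-1-\ln\theta)\le\frac{q(1-\theta)^2}{\theta}=\frac{(2q-1)^2}{q(1-q)^2}\le14(2q-1)^2 .\qquad∎$$

Proposition 1 rests on one lemma for each step of the algorithm. In a given round, define

$$H_j=1-\sqrt{\lambda_j\hat\lambda_j}-\sqrt{(1-\lambda_j)(1-\hat\lambda_j)}\in[0,1).$$

For the analysis only, suppose that each viewed product $j$ independently raises an *alarm* with probability $H_j$. For a ranking $\sigma$, put

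$$Q_k=\prod_{i<k}(1-H_{\sigma(i)})(1-\lambda_{\sigma(i)}),\qquad A(\sigma)=\sum_kQ_kH_{\sigma(k)} .$$

Then $A(\sigma)$ is the alarm probability for a customer with unlimited span. The actual conditional alarm probability in round $t$ is

$$a_t=\mathbb E_t\sum_kG_kQ_kH_{\sigma_t(k)}.$$

**Lemma 4.** *In every round, $R_m-\mathbb E_\pi R(\sigma,m)\le8\eta R_m+C_1d_p\,\mathbb E_\pi A(\sigma)/\eta$, where $C_1$ is an absolute constant.*

*Proof.* For $\sigma\in\mathcal S$, define

$$N(\sigma)=\sum_k\hat P_k(\sigma)\,r_{\sigma(k)}\,|\lambda_{\sigma(k)}-\hat\lambda_{\sigma(k)}|,\qquad\bar N=\max_{\sigma\in\mathcal S}N(\sigma).$$

The set $\mathcal S$ contains an optimal ranking for span $m$, and it is closed under removing the first product. If $\sigma=(j,\sigma')$, then

$$R(\sigma,m)-\hat R(\sigma)=(\lambda_j-\hat\lambda_j)\big(r_j-R(\sigma',m)\big)+(1-\hat\lambda_j)\big(R(\sigma',m)-\hat R(\sigma')\big).$$

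Prices decrease along $\sigma$, so $0\le R(\sigma',m)\le r_j$. By induction,

$$|R(\sigma,m)-\hat R(\sigma)|\le N(\sigma). \tag{5}$$

**Errors raise alarms.** Define $\hat Q_k$ and $\hat A$ like $Q_k$ and $A$, with $\hat\lambda$ in place of $\lambda$ and the same $H_j$. Since $(\sqrt{\lambda_j}-\sqrt{\hat\lambda_j})^2\le2H_j$, for every $\epsilon>0$,

$$|\lambda_j-\hat\lambda_j|\le\sqrt{2H_j}\Big(2\sqrt{\hat\lambda_j}+\sqrt{2H_j}\Big)\le\epsilon\hat\lambda_j+(2/\epsilon+2)H_j .$$

For $\sigma=(j,\sigma')$, we have

$$N(\sigma)=r_j|\lambda_j-\hat\lambda_j|+(1-\hat\lambda_j)N(\sigma'),\qquad\hat A(\sigma)=H_j+(1-H_j)(1-\hat\lambda_j)\hat A(\sigma').$$

Using $N(\sigma')\le(1-H_j)N(\sigma')+H_j\bar N$, induction gives

$$N(\sigma)\le\epsilon\hat R(\sigma)+(2/\epsilon+2+\bar N)\hat A(\sigma).$$

Optimizing $\epsilon$ yields $N\le\sqrt{8V\hat A}+(2+\bar N)\hat A$. Multiply by $N$ and use $N\sqrt{8V\hat A}\le N^2/2+4V\hat A$. This gives

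$$N^2\le8(V+\bar N+\bar N^2)\hat A.$$

Next we show that $\hat A\le16A$. Index $H_k$ by position, and let $I=\sum_kH_k\sqrt{Q_k\hat Q_k}$. By Cauchy–Schwarz, $I\le\sqrt{A\hat A}$.

Consider a customer with unlimited span, stopped at the first alarm or purchase, with the alarm checked first at each position. Let $\mathbb Q$ and $\hat{\mathbb Q}$ be the laws of the outcome under $\lambda$ and $\hat\lambda$. Telescoping over positions gives

$$1-\sum_o\sqrt{\mathbb Q(o)\hat{\mathbb Q}(o)}=\sum_k(1-H_k)H_k\sqrt{Q_k\hat Q_k}\le I .$$

Keeping only the alarm outcomes in the sum of squares,

$$A+\hat A-2I\le\sum_o\Big(\sqrt{\mathbb Q(o)}-\sqrt{\hat{\mathbb Q}(o)}\Big)^2\le2I .$$

Thus $\hat A\le4\sqrt{A\hat A}$, as claimed. We conclude that

$$N(\sigma)^2\le128(V+\bar N+\bar N^2)A(\sigma). \tag{6}$$

**The design.** There is a single vector $z$ with $\lambda_j-\hat\lambda_j=(s_j,1)^\top z$ for all $j$. For a given $\sigma$, the largest value of $(\phi^\top z)^2$ over the signs is $\psi(\sigma)N(\sigma)^2$. Also $\mathbb E_\nu[\psi A]\le\mathbb E_\pi A$. With $\Gamma=128(d_p+1)\mathbb E_\pi A$, inequalities (1) and (6) give

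$$\psi(\sigma)N(\sigma)^2\le\Gamma(V+\bar N+\bar N^2)\quad\text{for all }\sigma\in\mathcal S. \tag{7}$$

Note that $V\le1$, $\psi\ge\eta/2$, and $\mathbb E_\pi\Delta=\mathbb E_\nu[\psi\Delta]\le\eta V$.

If $\bar N>1$, then (7) gives $6\Gamma/\eta\ge1$, and the lemma is trivial. Suppose $\bar N\le1$, and put $K=\max_\sigma(N(\sigma)-\Delta(\sigma))$. We claim that $K\le\eta V+6\Gamma/\eta$.

- If $V<\bar N$, then (7) gives $(\eta/2)\bar N^2\le3\Gamma\bar N$. Hence $K\le\bar N\le6\Gamma/\eta$.
- If $\bar N\le V$, then (7) gives $N^2\le(3\Gamma/\eta)(\eta V+\Delta)$. Hence $N\le\eta V+\Delta+\Gamma/\eta$ for every $\sigma$.

By (5),

$$R_m-\mathbb E_\pi R(\sigma,m)\le K+\mathbb E_\pi(\Delta+N)\le2K+2\eta V\le4\eta V+12\Gamma/\eta .$$

Applying (5) to $\hat\sigma$ gives $V\le R_m+K$, so $V\le2R_m+12\Gamma/\eta$. Substituting this bound proves the lemma. ∎

**Lemma 5.** $\mathbb E\sum_ta_t\le2e\big(d_pd_c\ln(1+DMT)+1/2\big)$.

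*Proof.* Let $\mathcal L_t^*$ be the likelihood of customer $t$'s purchase decisions under the true probabilities. Define

$$Z_t=\int_{K_t}\prod_{\tau\le t}\big(\mathcal L_\tau(\Theta)/\mathcal L_\tau^*\big)^{1/4}d\Theta,$$

where $K_0$ is the ball of radius $D+\iota$. The ball of radius $\iota$ around $\Theta^*$ lies in $K_T$. On it, each of the at most $MT$ Bernoulli likelihood ratios is at least $1/(1+2\iota)$. Therefore

$$\ln(Z_0/Z_T)\le d_pd_c\ln(1+DMT)+1/2. \tag{8}$$

For $\Theta\in K_t$, let

$$\Phi(\Theta)=\prod_{j\text{ viewed in round }t}\Big(\sqrt{\lambda_{t,j}\lambda_{t,j}(\Theta)}+\sqrt{(1-\lambda_{t,j})(1-\lambda_{t,j}(\Theta))}\Big).$$

Then $a_t=\mathbb E_t[1-\Phi(\hat\Theta_t)]$. Each view multiplies $\sqrt{\mathcal L_t/\mathcal L_t^*}/\Phi$ by a factor with conditional mean one, so this quantity has mean one. By the inequality of arithmetic and geometric means,

$$\mathbb E_t(\mathcal L_t/\mathcal L_t^*)^{1/4}\le\tfrac12\,\mathbb E_t\Big[\sqrt{\mathcal L_t/\mathcal L_t^*}\big/\Phi+\Phi\Big]=1-\tfrac12\,\mathbb E_t[1-\Phi(\Theta)] .$$

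For each realized set of views, $\Phi$ is log-concave. So $\{\Phi>\Phi(\hat\Theta_t)\}$ is a convex set that excludes $\hat\Theta_t$, and it lies on one side of a hyperplane through $\hat\Theta_t$.

The density of $\mathsf P_t$ is log-concave. Every halfspace containing the mean of a log-concave density has mass at least $1/e$ (Grünbaum's inequality; see Lovász and Vempala 2007). Hence

$$\int(1-\Phi)\,d\mathsf P_t\ge\frac{1-\Phi(\hat\Theta_t)}e .$$

Since $K_t\subseteq K_{t-1}$, we have $Z_t/Z_{t-1}\le\int(\mathcal L_t/\mathcal L_t^*)^{1/4}d\mathsf P_t$. Using $\ln x\le x-1$, we obtain

$$\mathbb E_t\ln(Z_t/Z_{t-1})\le-\frac{a_t}{2e}.$$

Sum over $t$ and apply (8). ∎

For $v\in(0,q/2]$, let $k(v)=\min\{k\ge1:G_{k+1}<q-v\}$. Then $G_{k(v)}\ge q/2\ge1/6$. Let $b_t(v)$ be the conditional probability, given the past and $y_t$, that $k(v)<m_t$ and customer $t$ rejects position $k(v)$.

**Lemma 6.** *With probability at least $1-1/(2T)$, we have $G_{m_t+1}\le q$ for all $t$. Moreover, $\mathbb E\sum_tb_t(v)\le5B/v^2$ for every $v\in(0,q/2]$.*

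*Proof.* We may generate the process from independent variables $Y_{k,b}\sim\mathrm{Bernoulli}(h_k)$ drawn in advance, for $k\in[M]$ and $b\in[T]$. Each variable is used at most once.

The variables $X^{(b)}=\min\{k:Y_{k,b}=1\}$ are then i.i.d. copies of $X$. The estimate $\hat G_{t,k+1}$ is the fraction of the first $n_{t,k}$ of them that exceed $k$.

The empirical distribution function of $b$ samples deviates from the true one by more than $\epsilon$ with probability at most $2e^{-2b\epsilon^2}$ (Massart 1990). Take a union bound over $b\le T$. Except with probability $2Te^{-2B}=1/(2T)$,

$$|\hat G_{t,k+1}-G_{k+1}|\le\sqrt{B/n_{t,k}}\quad\text{whenever }n_{t,k}\ge1 .$$

On this event, $G_{m_t+1}\le q$ for all $t$. Also, $k(v)<m_t$ implies $n_{t,k(v)}<4B/v^2$, since otherwise $k(v)$ would pass the test in Step 1.

Each rejection of position $k(v)$ increases that counter. So at most $4B/v^2+1$ rejections occur in rounds with $k(v)<m_t$. The exceptional event adds at most $1/2$ in expectation. ∎

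*Proof of Proposition 1.* Fix a round with $G_{m+1}\le q$, and let $\sigma\sim\pi$ be the ranking before the slots are filled. Appending products cannot reduce the revenue or the alarm probability.

If $k(v)<m$, a customer with unlimited span rejects the first $k(v)$ displayed products with probability

$$b_t(v)/G_{k(v)}\le6b_t(v). \tag{9}$$

Split $A(\sigma)$ at position $k(q/2)$. The earlier terms have $G_k\ge1/6$. The later terms vanish unless $k(q/2)<m$, and then their expected sum is bounded by (9). Therefore

$$\mathbb E_\pi A(\sigma)\le6a_t+6b_t(q/2). \tag{10}$$

Next, put

$$\varphi(v)=\mathbb E_\pi\sum_{k\le m:\ G_k<q-v}p_k(\sigma).$$

This function is nonincreasing and at most $R_m$. For $v\le q/2$, the sum runs over $k(v)<k\le m$, so (9) gives $\varphi(v)\le6b_t(v)$. Hence

$$\mathbb E_\pi\sum_{k\le m}(q-G_k)_+\,p_k(\sigma)=\int_0^q\varphi(v)\,dv\le2\int_0^{q/2}\varphi(v)\,dv\le2\eta R_m+12\int_\eta^{q/2}b_t(v)\,dv. \tag{11}$$

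Now write $G_k=\max(G_k,q)-(q-G_k)_+$. Lemma 3, Lemma 4, (10) and (11) give

$$\mathbb E_t\mathrm{Rev}_t\ge U-10\eta R_m-\mathrm{err}_t,$$

where

$$\mathrm{err}_t=\frac{6C_1d_p}{\eta}\big(a_t+b_t(q/2)\big)+12\int_\eta^{q/2}b_t(v)\,dv .$$

Since $R_m\le U/q$ and $10\eta\le q$, Lemma 3 also gives

$$U-10\eta R_m\ge(1-10\eta/q)\,U\ge(q-10\eta)\,\mathrm{CL}_t-14(2q-1)_+^2 .$$

By Lemmas 5 and 6,

$$\mathbb E\sum_t\mathrm{err}_t\lesssim\frac{d_p\big(d_pd_c\ln(DMT)+B\big)+B}{\eta}\lesssim\frac\Lambda\eta .$$

Finally, rounds with $G_{m_t+1}>q$ contribute at most $1/2$ in expectation, by Lemma 6. ∎

*Proof of the upper bounds in Theorems 1 and 2.* For $\eta>0$, set $q=1/c+10\eta$. Then $q>1/3$ and $2q-1=(2-c)/c+20\eta$.

If $q\le2/3$, then $\eta\le1/30$. Multiplying the bound of Proposition 1 by $c$ gives

$$\mathrm{Reg}^{\rm cl}_c\lesssim\Big(\frac{2-c}{c}+20\eta\Big)_+^2T+\frac\Lambda\eta .$$

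If $q>2/3$, the same bound follows from $\mathrm{Reg}^{\rm cl}_c\le T$.

The choice $\eta=(\Lambda/T)^{1/3}$ gives $(2-c)_+^2T+\Lambda^{2/3}T^{1/3}$, up to a constant. For $c>2$, the choice $\eta=(c-2)/(20c)$ gives $\Lambda/(c-2)$. Together they give $\Psi_c(\Lambda)$. Taking $c=e$ proves the upper bound in Theorem 1. ∎
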